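# A Sharp Tail Threshold for the Stability Margin of Optimal Output-Feedback Control of Generic Unstable Linear Systems with Power-Law Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether optimal quadratic control of a partially observed linear system with heavy-tailed noise survives a small error in the plant model. The optimal policy is affine in the minimum mean square error (mmse) estimate, both in the risk-neutral case and under the state and output risk constraints of Koumpis, Tsiamis and Kalogerias. We study its long-horizon limit for an $n$-state model in general position with spectral radius at least one. The process noise has a power-law density of tail index $\alpha>4$ in all directions, and the sensors have independent, regular power-law noises of index $\beta>4$. We prove that, for every choice of the risk multipliers, the stability margin is positive if $\alpha<n\beta$ and **exactly zero** if $\alpha>n\beta$. Below the threshold, the error of the exact nonlinear filter obeys a deterministic bound that is affine in the last few disturbances. Above it, almost every plant with a larger spectral radius than the model, however close to it, has exponentially growing state moments. Its time-averaged state and input energy diverges with probability one. Clipping the estimate restores a fixed margin at an arbitrarily small loss of performance. The boundary $\alpha=n\beta$ is settled only for $n=1$.

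## 1 Introduction

Risk-averse control is meant for systems exposed to rare, large shocks. When only noisy outputs are available, the controller must also decide whether a large reading is a shock to the state or a fault of the sensor.

Koumpis, Tsiamis and Kalogerias [1] solved a Linear Quadratic (LQ) problem with one risk constraint on the state and one on the output, for arbitrary noise with finite fourth moments. Their policy is affine in the mmse estimate, and its gain is stabilizing for all values of the risk multipliers. This is a central advantage over exponential-cost control [2], which breaks down when tuned too aggressively.

That guarantee assumes that the plant equals the model. Under Gaussian noise a sufficiently small mismatch is harmless, because the loop is linear and its eigenvalues move continuously. Under heavy-tailed noise the estimator is a nonlinear filter, and this argument is unavailable. We show that its conclusion can fail. Our results are as follows.

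**A sharp threshold.** Consider a model in general position with spectral radius at least one, and power-law noises as in Assumption 1, with process index $\alpha$ and sensor index $\beta$. The stability margin is positive for $\alpha<n\beta$ and zero for $\alpha>n\beta$ (Theorem 1). Covariances, skewness, weights and multipliers do not move the threshold.

**Finite gain of the exact filter.** For $\alpha<n\beta$, the estimation error is bounded by an affine function of finitely many recent disturbances, whatever generated them. This gives robustness to small time-varying plant errors and to a wrong noise law (Theorem 2).

**Almost sure instability.** For $\alpha>n\beta$, the policy fails on almost every plant whose spectral radius exceeds that of the model, and it fails along almost every sample path (Theorem 3). With Gaussian process noise and Student-$t$ sensors, every such plant diverges exponentially with positive probability (Proposition 1).

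**A remedy.** Keeping the estimate within a fixed distance of the Kalman estimate retains the margin of the Kalman-based controller. The change in nominal cost and risk can be made arbitrarily small (Proposition 2).

**Related work.** Predictive-variance constraints for LQ control were developed in [3], [4], [1], where stability is studied for the nominal plant. The closest result on margins is Doyle's [5]: Linear Quadratic Gaussian (LQG) margins can be arbitrarily small along a family of problems. See [6] for recent consequences for learning. Each fixed stabilizing LQG design still has a positive margin, whereas here a fixed design has none.

Kara and Yüksel [7] give positive and negative results on incorrect models in partially observed control. Their robustness theorems concern bounded, discounted costs, which do not detect instability. Error propagation in filters with misspecified dynamics is studied in [8], and outlier-resistant filters in [9], [10], among many others.

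The mechanism behind our threshold comes from Bayesian statistics: a posterior resolves a conflict by discounting the source with the heavier tail [11], [12], [13]. Related counting conditions arise in Student-$t$ regression [14], [15]. Those results on conflict concern a fixed number of observations. Here the record is unbounded, the state can jump at any time, and the estimate feeds back into the data. We know of no earlier result that decides robust stability in this setting.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, $\rho(A)$ for the spectral radius, and $\|\cdot\|_p$ for the $L^p$ norm. The rows of $C$ are $C_1,\dots,C_q$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that are independent of time and data unless stated otherwise.

## 2 Risk-constrained Linear Quadratic control with an inexact model

The model is
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+\epsilon_t,\qquad x_0=w_0,\tag{1}$$
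with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^q$. States and inputs at time $-1$ are zero.

**Assumption 1 (Power-Law Noise).** All the variables $w_t$ and $\epsilon_{t,i}$ are independent, with densities $f$ and $g_i$. For some $\alpha,\beta>4$:

(a) $f(w)\asymp\varphi(w):=\langle w\rangle^{-(n+\alpha)}$;

(b) $g_i(e)\asymp\langle e\rangle^{-(1+\beta)}$, and $g_i$ is continuously differentiable with $|(\log g_i)'(e)|\lesssim\langle e\rangle^{-1}$.

This covers Student-$t$ laws with $\alpha$ and $\beta$ degrees of freedom, and their mixtures with Gaussians. Symmetry is not required.

**Assumption 2 (General Position).** Any $n$ rows $C_iA^s$ with distinct index pairs $(s,i)$, $s\ge0$, are linearly independent.

Assumption 2 implies that $A$ is invertible and $(A,C)$ is observable. It holds for almost every $(A,C)$, because it asks countably many nonzero polynomials not to vanish. To see that they are nonzero, take $A=\mathrm{diag}(a_k^q)$ and $C_i=(a_k^i)_k$ with distinct $a_k>0$, which gives generalized Vandermonde determinants.

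The problem of [1] is to minimize the expected quadratic cost, with weights $Q\succeq0$ and $R\succ0$, subject to upper bounds on
$$\sum_{t}\mathbb E\,\mathrm{Var}\big(x_t^\top Q_sx_t\mid\overline{\mathscr F}_{t-1}\big)\quad\text{and}\quad\sum_{t}\mathbb E\,\mathrm{Var}\big(y_t^\top Q_oy_t\mid\overline{\mathscr F}_{t-1}\big).\tag{2}$$
Here $\overline{\mathscr F}_t$ is generated by the states and outputs up to time $t$, while the controller sees only outputs.

Let $(A,B)$ be stabilizable and $(A,Q^{1/2})$ detectable. By [1, Theorem 2 and Proposition 2], for any nonnegative multipliers, the minimizer of the Lagrangian converges as the horizon grows to a policy
$$u_t=K\hat x_t+l,\qquad\rho(A+BK)<1.\tag{3}$$
Zero multipliers give the risk-neutral regulator. All our results hold for any $K$ and $l$ as in (3).

The mmse estimate $\hat x_t$ is the mean of $z_t$ under the posterior density proportional to
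$$\prod_{s=0}^tf(z_s-Az_{s-1}-Bu_{s-1})\prod_{i=1}^qg_i(y_{s,i}-C_iz_s).\tag{4}$$
It is defined for every input-output record.

We connect the controller (3)–(4) to a *plant* of the form (1), with the same noise laws but with matrices $(\tilde A,\tilde B,\tilde C)$. The loop is *mean-square stable* if $\sup_t\mathbb E(|x_t|^2+|u_t|^2)<\infty$. The *stability margin* $\delta^*$ is the supremum of those $\delta\ge0$ for which the loop is mean-square stable whenever
$$\max\{\|\tilde A-A\|,\|\tilde B-B\|,\|\tilde C-C\|\}\le\delta.\tag{5}$$
For observable $(A,C)$ the nominal loop is stable, since the mean square error of $\hat x_t$ is at most that of a stable linear observer.

## 3 Stability Margins of Optimal Risk-Averse Controllers

**Theorem 1 (Tail Threshold).** *Let Assumptions 1 and 2 hold, and let $\rho(A)\ge1$. Then*
$$\alpha<n\beta\ \Longrightarrow\ \delta^*>0,\qquad\qquad\alpha>n\beta\ \Longrightarrow\ \delta^*=0.$$
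*For $n=1$, we have $\delta^*>0$ if and only if $\alpha\le\beta$.*

*Proof.* The positive statements follow from Theorem 2 below, with $p=2$. For every $\delta>0$, the pairs $(\tilde A,\tilde C)$ within distance $\delta$ of $(A,C)$ that satisfy $\rho(\tilde A)>\rho(A)$ contain a nonempty open set. Theorem 3 therefore gives the negative statement. ∎

The threshold has a simple interpretation. A state shock of size $Y$ has density of order $Y^{-(n+\alpha)}$, and its $n$ coordinates can fit $n$ scalar readings. Treating the same readings as outliers has likelihood of order $Y^{-n(1+\beta)}$. The odds in favor of the shock are thus $Y^{n\beta-\alpha}$. With an exact model, a true shock also explains all later readings, so the filter recovers. With a generic model error, each shock explains only $n$ of them.

### 3.1 Below the threshold

**Theorem 2 (Finite Gain and Robustness).** *Let Assumptions 1 and 2 hold. Suppose that $\alpha<n\beta$, or that $n=1$ and $\alpha=\beta$.*

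*(i) There are $N$ and $\Gamma$ such that, for arbitrary deterministic sequences satisfying (1),*
$$|x_t-\hat x_t|\le\Gamma\Big(1+\max_{s\ge0,\ t-N<s\le t}\big(|w_s|+|\epsilon_s|\big)\Big).\tag{6}$$

*(ii) There are $\delta>0$ and $\Gamma'$ with the following property. Let the plant matrices be possibly random and time-varying, subject to (5), and let the true noises be arbitrary random sequences. Then, for every $p\in[1,\infty]$,*
$$\sup_t\big(\|x_t\|_p+\|u_t\|_p\big)\le\Gamma'\Big(1+\sup_t\big(\|w_t\|_p+\|\epsilon_t\|_p\big)\Big).$$

See Appendix 6.2 for the proof. Taking $p=4$ also bounds each term of the risks (2).

### 3.2 Above the threshold

**Theorem 3 (Generic Instability).** *Let Assumption 1 hold with $\alpha>n\beta$. Let $A$ be invertible and $(A,C)$ observable. For Lebesgue-almost every $(\tilde A,\tilde C)$ with*
$$\lambda:=\rho(\tilde A)>\max\{1,\rho(A)\},\tag{7}$$
*and for every $\tilde B$, the following hold.*

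*(i) For all large $t$,*
$$\mathbb P(|x_t|\ge\lambda^t)\ge\exp\big(-(n+\alpha+1)\log^3t\big).$$
*Hence $\liminf_tt^{-1}\log\mathbb E|x_t|^p\ge p\log\lambda$ for every $p>0$.*

*(ii) With probability one,*
$$\frac1T\sum_{t=0}^T\big(|x_t|^2+|u_t|^2\big)\longrightarrow\infty.$$

See Appendix 6.3 for the proof. Part (i) says that feedback does not reduce the exponential growth rate of any moment below the open-loop rate. Part (ii) shows that the failure is not confined to unlikely sample paths. Both statements are asymptotic: the shocks that trigger the failure may be very rare when the mismatch is small.

Light-tailed process noise with heavy-tailed sensors is a standard model in robust filtering. In that case no genericity is needed.

**Proposition 1 (Light-Tailed Process Noise).** *Let Assumption 1 hold with (a) replaced by the conditions $f>0$ and $\mathbb E\exp(|w_0|^p)<\infty$ for some $p>0$. Then every plant satisfying (7) has $\inf_t\lambda^{-t}|x_t|>0$ with positive probability.*

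See Appendix 6.4 for the proof.

### 3.3 Restoring the margin

The classical remedy for poor LQG margins is to inflate the modeled process noise [16]. Rescaling $f$ does not help here, since the proof of Theorem 3 uses only the tail bounds of the true noise. Inflating the *tail* does help. Under Assumptions 1 and 2, mixing any positive amount of a Student-$t$ law of index in $(4,n\beta)$ into $f$ makes Theorem 2 applicable.

A second remedy gives a margin that does not shrink as performance approaches the optimum. Let $x_t^{\rm lin}$ be a time-invariant affine observer for (1) with stable error dynamics, such as the steady-state Kalman filter. Let $\mathrm{sat}_a$ be the projection onto the ball of radius $a$, and set
$$u_t=K\big(x_t^{\rm lin}+\mathrm{sat}_a(\hat x_t-x_t^{\rm lin})\big)+l.\tag{8}$$
This is a feedback version of the limited translation rule of Efron and Morris [17].

**Proposition 2 (Clipped Policy).** *Let Assumption 1 hold, and let $a\ge1$. The policy (8) makes the loop mean-square stable for every plant that is internally stabilized by $u_t=Kx_t^{\rm lin}+l$. On the model, its expected stage cost and each term of the risks (2) differ from those of (3) by $O(1/a)$, uniformly in time.*

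See Appendix 6.5 for the proof.

## 4 A worked example

Consider a sampled double integrator with a position sensor:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Assumption 2 holds because $CA^s=[1\ \ s]$. Let the sensor noise be centered Student-$t$ with five degrees of freedom, so that the threshold is $\alpha=10$. We compare three centered process noises, all normalized to have identity covariance.

**Case 1 (Student-$t$, nine degrees of freedom).** The policy (3) stabilizes all plants in a neighborhood of the model, including time-varying ones.

**Case 2 (Student-$t$, eleven degrees of freedom).** The margin is zero. For almost every plant with $\rho(\tilde A)>1$, the average energy diverges almost surely.

**Case 3 (Gaussian).** Every plant with $\rho(\tilde A)>1$ diverges exponentially with positive probability.

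The three noises have the same moments up to order three. For given multipliers they therefore produce the same $K$, the same $l$ and the same Kalman filter. Only the exact estimator differs. In particular, simulations that substitute the Kalman filter for it, as in [1], cannot reveal this effect.

## 5 Conclusion and future work

For models in general position with $\rho(A)\ge1$ and power-law noise, the sign of $n\beta-\alpha$ decides whether the optimal controller has a stability margin. When the sign is negative, a stabilizing gain combined with an optimal estimator can be destabilized by an arbitrarily small plant error, although nearly optimal robust controllers exist.

We have not settled the boundary $\alpha=n\beta$ for $n\ge2$, or the margin of stable models with $\alpha>n\beta$. Other open cases are dependent sensor faults and process shocks confined to a subspace, where the count behind the threshold should change.

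## 6 Appendix

### 6.1 Preliminaries

Let $\bar x_s=A\bar x_{s-1}+Bu_{s-1}$. Subtracting $\bar x$ from the integration variables turns (4) into the posterior $\Pi$ of the input-free chain
$$z_s=Az_{s-1}+\omega_s,\qquad\omega_s\sim f,$$
given the data $r_s=y_s-C\bar x_s$. The variables $\omega_s$ are the filter's hypotheses, as distinct from the true noise. We also write $\Pi(\cdot)$ for posterior expectation.

A *measurement* is a pair $j=(s,i)$, with datum $r_j=r_{s,i}$ and residual $d_j=r_j-C_iz_s$. Write $g_j=g_i$ and $G_s=\prod_ig_i(d_{(s,i)})$. If the record ends at time $N$ and $F$ depends only on $z_{\sigma-1},\dots,z_N$, the Markov property gives
$$\Pi(F\mid z_{\sigma-1}=\zeta)=\frac{\mathbb E[F\,G_\sigma\cdots G_N\mid z_{\sigma-1}=\zeta]}{\mathbb E[G_\sigma\cdots G_N\mid z_{\sigma-1}=\zeta]}.\tag{9}$$

For a matrix $\mathcal O$ with rows $\mathcal O_j$, put $\mathfrak s(\mathcal O)=\min_{|v|=1}|v^\top\mathcal O|$. Put $\mathfrak s=1$ if there are no rows.

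**Lemma 1 (Weight of One Shock).** *Let $\mathcal O$ be $k\times n$, with $0\le k\le n$ and $\mathfrak s(\mathcal O)>0$. For $U\ge1$, $p\in\{0,1\}$ and any real $b_j$,*
$$\int_{|\omega|\ge U}|\omega|^p\varphi(\omega)\prod_{j=1}^kg_j(b_j-\mathcal O_j\omega)\,d\omega\lesssim\mathfrak s(\mathcal O)^{-k}\,U^{p-\alpha-k}.$$

*Proof.* Split $\omega=\omega'+\omega''$ along the row space of $\mathcal O$ and its orthogonal complement. On the domain, $|\omega|^p\varphi(\omega)\lesssim(U+|\omega''|)^{p-n-\alpha}$. The product of densities integrates over $\omega'$ to at most $\mathfrak s(\mathcal O)^{-k}$. The remaining integral, over $n-k$ dimensions, is $O(U^{p-\alpha-k})$. ∎

### 6.2 Proof of Theorem 2

**Lemma 2 (Fitting the Data).** *Let Assumptions 1 and 2 hold. Fix $\ell\ge1$ and put $k=q\ell$. There is a constant $c$ such that, if $D\ge1$ and $|r_1|,\dots,|r_\ell|\le D$, then*
$$\mathbb E\big[G_1\cdots G_\ell\,\mathbf 1\{|z_\ell|\le cD\}\mid z_0=\zeta\big]\gtrsim(D+|\zeta|)^{-(n+\alpha)}D^{\,n-k-\beta(k-n)_+}.\tag{10}$$
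*If $k\le n$, then also*
$$\mathbb E[G_1\cdots G_\ell\mid z_0=\zeta]\gtrsim(D+|\zeta|)^{-(\alpha+k)}.\tag{11}$$

*Proof.* Restrict to $|\omega_s|\le1$ for $s\ge2$. Require $|r_{s,i}-C_iA^{s-1}z_1|\le1$ for $\min(k,n)$ of the measurements. Require also that the component of $z_1$ orthogonal to their rows has norm at most $D$.

By Assumption 2, these $z_1$ form a set of volume $\gtrsim D^{(n-k)_+}$, on which $|z_1|\lesssim D$. There $f(z_1-A\zeta)\gtrsim(D+|\zeta|)^{-(n+\alpha)}$. The chosen likelihood factors are $\gtrsim1$, and the other $(k-n)_+$ factors are $\gtrsim D^{-(1+\beta)}$. This proves (10). Replacing $D$ by $D+|\zeta|$ gives (11). ∎

**Lemma 3 (Window Bound).** *Under the hypotheses of Theorem 2 there is $N$ such that, for a record $r_1,\dots,r_N$ bounded by $D\ge1$,*
$$\Pi(|z_N|)\lesssim D\quad\text{uniformly in the starting point }z_0.$$
*The same bound holds at the end of any shorter record if $z_0=0$.*

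*Proof.* Put $\nu=\lceil n/q\rceil$ and $N=J\nu$, with $J$ so large that
$$J(n\beta-\alpha)\ge2(n-1)(1+\beta),\qquad\chi_0:=(1+\beta)(qN-2n+2)\ge n+2\alpha.\tag{12}$$
Let $s_*=N-\nu+1$. There are at least $n$ measurements in $[s_*,N]$, and fewer than $n$ in $(s_*,N]$.

Call $s$ a *jump* if $|\omega_s|>\eta|z_s|$, where $\eta\le1/2$ is fixed below. Since $A$ is invertible,
$$|\omega_s|\gtrsim|z_s|+|z_{s-1}|\ \text{ at a jump},\qquad|z_s|\asymp|z_{s-1}|\ \text{ otherwise}.\tag{13}$$
The constants in the second relation do not depend on $\eta$.

Suppose that $(\sigma,\tau)$ contains no jump, where $0\le\sigma<\tau\le N+1$. Then $z_s=A^{s-\sigma}z_\sigma+O(\eta|z_\sigma|)$ on $[\sigma,\tau)$. By Assumption 2, there is $c_0>0$ such that, for any $z$, at most $n-1$ of the numbers $|C_iA^sz|$, $0\le s\le N$, are below $c_0|z|$. Fix $\eta$ small in terms of $c_0$ and $N$. Whenever $|z_\sigma|/D$ is large enough,
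$$|d_j|\gtrsim|z_\sigma|\quad\text{for all but at most $n-1$ measurements in }[\sigma,\tau).\tag{14}$$

Now let $\sigma\ge1$ and $k=q(\tau-\sigma)$, and hold the later noises fixed. For $V/D$ large,
$$\int_{V\le|z_\sigma|\le2V}\mathbf 1\{\text{no jump in }(\sigma,\tau)\}\,G_\sigma\cdots G_{\tau-1}\,dz_\sigma\lesssim V^{\,n-k-\beta(k-n+1)_+}.\tag{15}$$
To see this, sum over the possible exceptional sets in (14), enlarged to size $k_0=\min(k,n-1)$. Their rows are independent, so their factors integrate to $O(V^{n-k_0})$. Every other factor is $O(V^{-(1+\beta)})$.

We bound $\Pi(|z_{s_*}|\ge Z)$, for $Z/D$ large, by splitting according to the jumps. In the first two cases we use (9), with $\zeta=z_{\sigma-1}$. In both, (13) gives $|z_\sigma|\gtrsim Z$ and $f(\omega_\sigma)\lesssim(D+|\zeta|)^{-(n+\alpha)}$.

*Case 1: the last jump is at $\sigma\le s_*$.* Take $\tau=N+1$, so that $k\ge n$. Summing (15) over dyadic $V\gtrsim Z$ shows that the numerator in (9) is
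$$\lesssim(D+|\zeta|)^{-(n+\alpha)}Z^{-\beta-(1+\beta)(k-n)}.$$
By (10), the denominator is $\gtrsim(D+|\zeta|)^{-(n+\alpha)}D^{-(1+\beta)(k-n)}$. The ratio is $O(Z^{-\beta})$.

*Case 2: there are consecutive jumps $\sigma\le s_*<\tau\le N$.* Put $k'=q(N-\tau+1)$, so that $k'<n\le k+k'$. On the shell $|z_\sigma|\asymp V$ we have $|\omega_\tau|\gtrsim V$. Lemma 1 bounds the contribution of the times $[\tau,N]$ by $O(V^{-\alpha-k'})$. With (15), the numerator is
$$\lesssim(D+|\zeta|)^{-(n+\alpha)}Z^{-\chi_1},\qquad\chi_1=\alpha+(k+k'-n)+\beta(k-n+1)_+\ge\alpha.$$
Using (10) on $[\sigma,\tau)$ and (11) on $[\tau,N]$, the denominator is $\gtrsim(D+|\zeta|)^{-(n+\alpha)}D^{-\chi_1}$. The ratio is $O((D/Z)^\alpha)$.

*Case 3: there is no jump in $[1,s_*]$.* Then $|z_0|\gtrsim Z$. Since $qs_*-n+1\ge qN-2n+2$, relation (14) bounds the numerator by $O(|z_0|^{-\chi_0})$. Apply (10) to $J$ successive blocks of length $\nu$. The denominator is
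$$\gtrsim(D/|z_0|)^{n+\alpha}D^{-(1+\beta)qN+J(n\beta-\alpha)}\ge(D/|z_0|)^{n+\alpha}D^{-\chi_0},$$
by (12). The ratio is $\lesssim(D/|z_0|)^{\chi_0-n-\alpha}\lesssim(D/Z)^\alpha$.

There are finitely many choices of $\sigma$ and $\tau$. Hence $\Pi(|z_{s_*}|\ge Z)\lesssim(D/Z)^{\min(\alpha,\beta)}$, and $\Pi(|z_{s_*}|)\lesssim D$.

For $\sigma>s_*$, fewer than $n$ measurements remain. Lemma 1 with $p=1$ and $U=D+|\zeta|$, together with (11), gives
$$\Pi(|\omega_\sigma|\mid z_{\sigma-1}=\zeta)\lesssim D+|\zeta|.$$
Induction from $s_*$ to $N$ yields $\Pi(|z_N|)\lesssim D$.

For a record of length $N'<N$ with $z_0=0$, take $s_*=\max(0,N'-\nu+1)$. Case 3 cannot occur, and the rest of the argument is unchanged. ∎

*Proof of (i).* Let $D$ be the bracket in (6). Start $\bar x$ from the true state at time $\max(t-N,-1)$. Over the following steps up to $t$, both $|x_s-\bar x_s|$ and $|r_s|$ are $O(D)$. Condition the posterior on its state at the starting time and apply Lemma 3. This gives $|\hat x_t-\bar x_t|\lesssim D$, and hence (6). ∎

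*Proof of (ii).* The plant satisfies (1) with the effective disturbances
$$w'_{t+1}=w_{t+1}+(\tilde A_t-A)x_t+(\tilde B_t-B)u_t,\qquad\epsilon'_t=\epsilon_t+(\tilde C_t-C)x_t.$$
Put $e_t=x_t-\hat x_t$ and $X_t=\max_{s\le t}(\|x_s\|_p+\|e_s\|_p)$. Let $b$ be the bracket on the right of the claim, assumed finite. Then each $X_t$ is finite, by induction and (6).

For $\delta\le1$ and $s\le t$, we have $\|w'_s\|_p+\|\epsilon'_s\|_p\lesssim b+\delta X_t$. By (6), the same bound holds for $\|e_s\|_p$. It also holds for $\|x_s\|_p$, because
$$x_{s+1}=(A+BK)x_s-BKe_s+Bl+w'_{s+1}.$$
Thus $X_t\le c(b+\delta X_t)$, with $c\ge1$ independent of $t$ and $p$. Take $\delta=1/(2c)$. ∎

### 6.3 Proof of Theorem 3

Given a plant satisfying (7), choose $\theta$ and $\gamma\in(0,1)$ such that
$$\max\{1,\rho(A)\}<\theta<\lambda^{1-\gamma},\qquad\chi:=(1-\gamma)(n+\alpha)-n(1+\beta)>0.\tag{16}$$
This is possible because $\alpha>n\beta$. Put $\kappa=n^2(n+5)$. For a large horizon $t$, define
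$$H=(\kappa+3)\log t,\qquad M=\exp(\log^3t),\qquad Y_s=M\lambda^s,\qquad U_s=Y_s^{1-\gamma}.$$
Write $Y_j=Y_s$ for $j=(s,i)$. Constants may now depend on the plant, but not on $t$.

A *pattern* $(\sigma,S)$ consists of a time $\sigma\in[0,t]$ and a nonempty set $S$ of at most $n+1$ measurements with times in $[\sigma,t]$. Let $\mathcal O_{\sigma,S}$ have rows $C_iA^{s-\sigma}$, $(s,i)\in S$. Fix a unit vector $v=v^{\sigma,S}$ attaining $\mathfrak s(\mathcal O_{\sigma,S})$, chosen independently of the plant.

Call a record $r_{0:t'}$, $t'\le t$, *non-resonant* if all its measurements and patterns satisfy
$$|r_j|\le e^HY_j,\qquad\Big|\sum_{j\in S}v_jr_j\Big|\ge e^{-H}\max_{j\in S}|v_j|Y_j.\tag{17}$$
Singleton patterns give $|r_j|\ge e^{-H}Y_j$.

#### 6.3.1 Generic plants produce non-resonant data

**Lemma 4.** *Fix $\xi\ne0$. For almost every $(\tilde A,\tilde C)$ satisfying (7), we have $\|\tilde A^s\|\asymp|\tilde A^s\xi|\asymp\lambda^s$. Moreover, for each $b$ and all large $t$, every record satisfying*
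$$|r_s-M\tilde C\tilde A^s\xi|\le bM^{-\gamma}Y_s,\qquad 0\le s\le t',$$
*is non-resonant.*

*Proof.* Almost every $\tilde A$ has distinct eigenvalues and has $\xi$ as a cyclic vector. This gives the first claim.

Put $\bar r_{(s,i)}=\tilde C_i\tilde A^s\xi$. Within a bounded set, the rows $\tilde C_i$ with $|\bar r_{(s,i)}|<(1+s)^{-2}|\tilde A^s\xi|$ have measure $O((1+s)^{-2})$. By Borel–Cantelli, for almost every plant,
$$|\bar r_{(s,i)}|\gtrsim(1+s)^{-2}\lambda^s\quad\text{for all }s,i.\tag{18}$$
We claim that, for almost every plant and all large $t$, every pattern also satisfies
$$\Big|\sum_{j\in S}v_j\bar r_j\Big|\ge t^{-\kappa}\max_{j\in S}|v_j\bar r_j|.\tag{19}$$
The lemma follows from (18) and (19), because $e^{-H}=t^{-\kappa-3}$ and $M^{-\gamma}$ decays faster than any power of $t$.

To prove (19), we use an elementary estimate of Turán–Nazarov type [18]. Let $\Phi_\tau$ multiply $\tilde A$ by $e^{q\tau}$ and $\tilde C_i$ by $e^{i\tau}$. It multiplies $\bar r_j$ by $e^{k_j\tau}$, where the integers $k_j=qs+i$ are distinct and at most $d=q(t+1)$.

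Fix any pair $(\tilde A,\tilde C)$ and a pattern with $h=|S|\ge2$; singletons satisfy (19) trivially. Consider an interval of $\tau$ of length $1/d$. After translating it to $[0,1/d]$, failure of (19) for $\Phi_\tau(\tilde A,\tilde C)$ implies
$$\Big|\sum_jb_je^{k_j\tau}\Big|<e\,t^{-\kappa}\max_j|b_j|$$
for certain fixed coefficients $b_j$.

If the failure set has measure $a>0$, it contains points $\tau_1,\dots,\tau_h$ at mutual distance at least $a/(2h)$. The matrix $(e^{k_j\tau_l})$ has entries at most $e$. Up to sign, its determinant is the Vandermonde determinant of the numbers $e^{\tau_l}\ge1$ times a Schur polynomial in them. Schur polynomials have nonnegative integer coefficients, so the second factor is at least one. The determinant therefore has modulus $\gtrsim a^{h(h-1)/2}\ge a^{n^2}$. Cramer's rule gives $a^{n^2}\lesssim t^{-\kappa}$, that is, $a\lesssim t^{-n-5}$.

There are $O(t)$ such intervals in $[0,1]$ and $O(t^{n+2})$ patterns. The total failure measure is $O(t^{-2})$, which is summable. Let $\mathcal N$ be the set of pairs for which (19) fails for infinitely many $t$. We have shown that, for every pair, $\Phi_\tau(\tilde A,\tilde C)\notin\mathcal N$ for almost every $\tau\in[0,1]$. By Fubini, $\Phi_\tau^{-1}\mathcal N$ is null for some $\tau$. Since $\Phi_\tau$ is a linear isomorphism, $\mathcal N$ is null. ∎

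#### 6.3.2 The filter rejects non-resonant data

**Lemma 5.** *Let $z_0=\omega_0$ have any prior density bounded by $b\varphi$. For $t$ large enough in terms of $b$, every non-resonant record $r_{0:t'}$ satisfies*
$$\Pi(|z_{t'}|)\le c_*U_{t'},$$
*where $c_*$ depends only on $A,\theta,\lambda,\gamma$.*

*Proof.* Put $h_j=g_j(d_j)/g_j(r_j)$ and $W=\prod_jh_j$, so that $\Pi(F)=\mathbb E[FW]/\mathbb EW$. Call $s$ a *shock* if $|\omega_s|>U_s$. Since $\|A^k\|\lesssim\theta^k$, if $(\sigma,s]$ contains no shock then
$$z_s=A^{s-\sigma}z_\sigma+O(U_s).\tag{20}$$
Assumption 1(b) and (17) give
$$h_j\lesssim(e^HY_j)^{1+\beta}g_j(d_j).\tag{21}$$
When $e^H|z_s|/Y_s$ is small, they also give
$$|\log h_j|\lesssim e^H|z_s|/Y_s.\tag{22}$$

*Step 1: before the first shock.* Here $z_s=O(U_s)$, and $\sum_se^HU_s/Y_s\lesssim e^HM^{-\gamma}\to0$. By (22), the factors before the first shock multiply to $1+o(1)$. The prior probability of any shock is $O(\sum_sU_s^{-\alpha})=o(1)$. Hence $\mathbb EW\ge1/2$.

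*Step 2: a shock fits at most $n$ measurements.* Let $[\sigma,\tau)$ be a block that starts with a shock and contains no other. Define
$$\Lambda=\max\Big\{1,\frac{|z_\sigma|}{Y_\sigma}\Big\},\qquad L=\min\Big\{\tau-\sigma,\ \Big\lceil\frac{2H+\log\Lambda}{\log(\lambda/\theta)}\Big\rceil\Big\}.$$
By (20), the sum of $e^H|z_s|/Y_s$ over $[\sigma+L,\tau)$ is $O(e^{-H}+e^HM^{-\gamma})$. The factors at those times therefore multiply to at most $2$.

Let $S$ be the set of measurements in $[\sigma,\sigma+L)$ with $|d_j|\le e^{-2H}Y_j$. For $j=(s,i)\in S$, relation (20) gives
$$r_j=C_iA^{s-\sigma}z_\sigma+O(e^{-2H}Y_j).$$
Insert this in (17), for any nonempty $S'\subseteq S$ with $|S'|\le n+1$. We obtain $\mathfrak s(\mathcal O_{\sigma,S'})|z_\sigma|\gtrsim e^{-H}Y_\sigma$. The left side is zero when $|S'|=n+1$. Consequently,
$$|S|\le n,\qquad\mathfrak s_S:=\mathfrak s(\mathcal O_{\sigma,S})\gtrsim e^{-H}/\Lambda.\tag{23}$$

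*Step 3: the weight of a block.* By (21), each measurement in $[\sigma,\sigma+L)$ outside $S$ has $h_j\le e^{O(H)}$. Also $Y_j\le\lambda^LY_\sigma$ on $S$. Thus
$$\prod_{j\text{ in block}}h_j\le e^{O(LH)}\,P\prod_{j\in S}Y_\sigma^{1+\beta}g_j(d_j)\tag{24}$$
holds with $P=1$.

If $\log\Lambda\ge4H$, it also holds with $P=\Lambda^{1-c_1L}$, for a constant $c_1>0$. Indeed, by observability and invertibility, the $k$-th group of $n$ consecutive times in the block contains a measurement with
$$|C_iA^{s-\sigma}z_\sigma|\ge e^{-c_2k}\Lambda Y_j,$$
where $c_2>0$ is a constant. For $k\le\log\Lambda/(2c_2)$, its residual satisfies $|d_j|\ge\Lambda^{1/2}Y_j/2$. It lies outside $S$, and (21) gives $h_j\le e^{O(H)}/\Lambda$. Since $L\lesssim\log\Lambda$, there are at least $c_1L-1$ such measurements in $[\sigma,\sigma+L)$.

We claim that, with the better available choice of $P$,
$$e^{O(LH)}P\,\mathfrak s_S^{-|S|}\le e^{O(H^2)}.\tag{25}$$
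Fix a large constant $c_3$ and distinguish three cases.

- If $\log\Lambda>c_3H$ and $L>c_3$, then by (23) the logarithm of the left side is at most $O(LH)-(c_1L-1-n)\log\Lambda$. This is negative when $c_3$ is large enough.
- If $\log\Lambda\le c_3H$, then $L=O(H)$, and (23) gives $\mathfrak s_S^{-|S|}\le e^{O(H)}$.
- If $L\le c_3$, then $\mathcal O_{\sigma,S}$ belongs to a fixed finite family. Since $\mathfrak s_S>0$, we get $\mathfrak s_S\gtrsim1$.

This proves (25). Combining it with (24),
$$\prod_{j\text{ in block}}h_j\le e^{O(H^2)}\sum_S\mathfrak s_S^{|S|}\prod_{j\in S}Y_\sigma^{1+\beta}g_j(d_j).$$
The sum now runs over *all* sets $S$ of at most $n$ measurements in the block with $\mathfrak s_S>0$, including the empty set. There are $e^{O(H)}$ of them, and they do not depend on the trajectory.

*Step 4: integration.* Fix the other noises and integrate each term over $\omega_\sigma$, using Lemma 1. The powers of $\mathfrak s_S$ cancel. For $k\le n$, the definition of $\chi$ gives $Y_\sigma^{(1+\beta)k}U_\sigma^{-\alpha-k}\le Y_\sigma^{-\chi}$. Hence, uniformly in the past and for $p\in\{0,1\}$,
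$$\mathbb E\Big[|\omega_\sigma|^p\,\mathbf 1\{\sigma\text{ is the only shock in }[\sigma,\tau)\}\prod_{j\text{ in block}}h_j\ \Big|\ \omega_{0:\sigma-1}\Big]\le a_\sigma U_\sigma^p,$$
where $a_\sigma=e^{O(H^2)}Y_\sigma^{-\chi}$. Since $H^2=o(\log M)$, we have $\sum_\sigma a_\sigma\to0$.

Sum over all possible sets of shock times, integrating the blocks from last to first. If $s$ is not a shock, use $|\omega_s|\le U_s$. For large $t$ this gives
$$\mathbb E[|\omega_s|W]\le2U_s\prod_\sigma(1+a_\sigma)\le3U_s.$$
Thus $\Pi(|\omega_s|)\le6U_s$, and $\Pi(|z_{t'}|)\le6\sum_{s\le t'}\|A^{t'-s}\|U_s\le c_*U_{t'}$. ∎

#### 6.3.3 Closing the loop

Fix a plant as in Lemma 4. We prove (i) in a slightly more general form, which is needed for (ii). Allow the filter's prior for $x_0$ to be any density bounded by $b\varphi$. Allow the true $x_0$ to have any density bounded below by $\varphi/b$. The required size of $t$ then depends on these densities only through $b$.

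Consider the event
$$|x_0-M\xi|\le1,\qquad|w_s|\le U_s\ \ (1\le s\le t),\qquad|\epsilon_s|\le U_s\ \ (0\le s\le t).\tag{26}$$
Its probability is $\gtrsim M^{-(n+\alpha)}$, and hence at least $M^{-(n+\alpha+1)}$ for large $t$.

Take $\bar x_0=0$ and write $\hat x_s=\bar x_s+\hat z_s$, where $\hat z_s$ is the posterior mean of $z_s$ given $r_{0:s}$. We show by induction that $|\hat z_s|\le c_*U_s$ on (26). Suppose this holds for $s<t'$. The stable recursion
$$\bar x_{s+1}=(A+BK)\bar x_s+BK\hat z_s+Bl$$
gives $|\bar x_s|\lesssim U_s$ for $s\le t'$, and $|u_s|\lesssim U_s$ for $s<t'$. Therefore
$$|x_s-M\tilde A^s\xi|\lesssim\sum_{k=0}^s\lambda^{s-k}U_k\lesssim M^{-\gamma}Y_s,\qquad s\le t'.\tag{27}$$
It follows that
$$r_s=\tilde Cx_s+\epsilon_s-C\bar x_s=M\tilde C\tilde A^s\xi+O(M^{-\gamma}Y_s).$$
By Lemma 4 the record is non-resonant, and Lemma 5 completes the induction.

At $s=t$, relation (27) gives $|x_t|\gtrsim M\lambda^t$. So $|x_t|\ge\lambda^t$ on (26) for large $t$, which proves (i). ∎

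#### 6.3.4 Almost sure divergence

The next lemma lets us restart the preceding argument after any quiet period. It is a discrete bound of the intrinsic ultracontractivity type known for jump processes [19].

**Lemma 6.** *There is $N_0$ with the following property. If $t_0\ge N_0$ and $|y_s|,|u_s|\le D$ on $[t_0-N_0,t_0]$, then the filter's predictive density for $x_{t_0+1}$ is at most $b(D)\varphi$, whatever the earlier record.*

*Proof.* Constants in this proof may depend on $D$. Since $f(\cdot-Bu)\asymp f$ for $|u|\le D$, we may take the inputs in the window to be zero. Put $\ell=n\lceil n+\alpha\rceil$. For $z_0=\zeta$ and $z_{\ell+1}=z$, define
$$k(\zeta,z)=\int\prod_{s=1}^{\ell+1}f(z_s-Az_{s-1})\prod_{s=1}^\ell G_s\ dz_{1:\ell}.$$
We first show that $k(\zeta,z)\lesssim\min\{\varphi(\zeta),\varphi(z)\}$.

Define jumps as in Lemma 3, with $\eta$ small. Relation (13) uses only invertibility of $A$. If a jump occurs, the factor $f$ at the first jump is $\lesssim\varphi(\zeta)$, and the one at the last jump is $\lesssim\varphi(z)$. After removing any single factor $f$, the others integrate to a constant, forward from $\zeta$ and backward from $z$. Since the $G_s$ are bounded, both bounds follow.

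If no jump occurs, then $|z|\asymp|\zeta|$. By observability, for large $|\zeta|$, each group of $n$ steps has a residual $\gtrsim|\zeta|$. Hence $\prod_sG_s\lesssim\varphi(\zeta)$, and both bounds follow again.

Now take $N_0=2\ell+n+1$, and condition on the state $\zeta$ at time $t_0-N_0$. Split the following transitions into groups of $\ell+1$, $n$ and $\ell+1$. The unnormalized predictive density at $z$ is
$$\lesssim\varphi(\zeta)\,\varphi(z)\int\mathbb E[G_1\cdots G_n\mid z_0=z']\,dz',$$
where the factors $G_s$ belong to the middle group. The integral is bounded, because the rows $C_iA^s$, $1\le s\le n$, contain a basis. The normalizing constant is $\gtrsim\varphi(\zeta)$, as we see by restricting all later states to the unit ball. Divide, and average over $\zeta$. ∎

*Proof of (ii).* Fix an integer $J\ge1$ and let
$$F_T=\Big\{\sum_{s=0}^T(|x_s|+|u_s|+|y_s|)^2\le JT\Big\}.$$
Put $D^2=8J(N_0+1)$. Call $t_0\ge N_0$ *quiet* if $|x_s|+|u_s|+|y_s|\le D$ on $[t_0-N_0,t_0]$. On $F_T$, for large $T$, at least $T/4$ times in $[0,T/2]$ are quiet.

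At a quiet time, Lemma 6 bounds the filter's prior for $x_{t_0+1}$. The true conditional density of $x_{t_0+1}$ is $f(\cdot-\tilde Ax_{t_0}-\tilde Bu_{t_0})\gtrsim\varphi$. Take $t=\lceil\log^2T\rceil$. By Section 6.3.3, at a quiet time $t_0$,
$$\mathbb P\big(|x_{t_0+1+t}|\ge\lambda^t\mid\overline{\mathscr F}_{t_0}\big)\ge\pi_T:=\exp\big(-(n+\alpha+1)\log^3t\big)=T^{-o(1)}.$$

Start a trial at the first quiet time. Start each later trial at the first quiet time at least $t+1$ steps after the previous start. On $F_T$, at least $\lfloor T/(4t+4)\rfloor$ trials finish by time $T$. None of them reaches the level $\lambda^t$, because $\lambda^{2t}>JT$. Successive conditioning gives
$$\mathbb P(F_T)\le(1-\pi_T)^{\lfloor T/(4t+4)\rfloor},$$
which is summable in $T$.

By Borel–Cantelli, applied for each $J$, the time average of $(|x_s|+|u_s|+|y_s|)^2$ tends to infinity almost surely. Finally, $|y_s|\lesssim|x_s|+|\epsilon_s|$, and the time average of $|\epsilon_s|^2$ converges. This proves (ii). ∎

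### 6.4 Proof of Proposition 1

Choose $\theta$ and $\gamma$ satisfying the first condition in (16). Suppose $|r_s|\le D$ for $s\le t$, with $D\ge2$. Restricting to $|\omega_s|\le1$ gives
$$\mathbb E[G_0\cdots G_t]\ge\exp\big(-O((t+\log D)^2)\big).$$
The likelihood factors are bounded, so
$$\Pi\Big(\max_{s\le t}|\omega_s|>x\Big)\le\exp\big(O((t+\log D)^2)-x^p\big).$$
Integrating this tail bound yields
$$|\hat z_t|\lesssim\theta^t(t+\log D)^{2/p}.\tag{28}$$

Let $v$ be a left eigenvector of $\tilde A$ for an eigenvalue of modulus $\lambda$, and choose a real $\xi$ with $v\xi\ne0$. Let $M$ now be a large constant, and put $U_s=(M\lambda^s)^{1-\gamma}$. The event (26), imposed for all $s$, has positive probability.

On this event, suppose $|\hat z_s|\le U_s$ for $s<t$. As in Section 6.3.3, $|\bar x_s|\lesssim U_s$ for $s\le t$ and $|u_s|\lesssim U_s$ for $s<t$. We may therefore take $\log D\lesssim t+\log M$. If $M$ is large enough, independently of $t$, then (28) gives $|\hat z_t|\le U_t$. By induction, $|u_s|\lesssim U_s$ for all $s$. Hence
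$$\lambda^{-t}|vx_t|\ge M|v\xi|-O\Big(\sum_{s\ge0}\lambda^{-s}U_s\Big)=M|v\xi|-O(M^{1-\gamma}),$$
which is positive for large $M$. ∎

### 6.5 Proof of Proposition 2

The policy (8) is the linear observer-based policy plus an input bounded by $\|K\|a$. An internally stable linear loop remains mean-square stable under such an input.

On the model, the errors $x_t-\hat x_t$ and $x_t-x_t^{\rm lin}$ are the same functions of the noise under every policy, as subtracting $\bar x$ shows. Put
$$\Delta_t=\hat x_t-x_t^{\rm lin}=\mathbb E[x_t-x_t^{\rm lin}\mid y_{0:t}].$$
Jensen's inequality gives $\sup_t\|\Delta_t\|_4<\infty$, and
$$\|\Delta_t-\mathrm{sat}_a\Delta_t\|_2\le\|\Delta_t\|_4^2/a.$$
The difference between the state trajectories under (3) and (8) is the response of the stable matrix $A+BK$ to the input $BK(\Delta_t-\mathrm{sat}_a\Delta_t)$. States and inputs therefore differ by $O(1/a)$ in $L^2$, uniformly in time.

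The stage cost is quadratic in $(x_t,u_t)$. Each conditional variance in (2) is a fixed quadratic polynomial in $Ax_{t-1}+Bu_{t-1}$. Both trajectories are bounded in $L^2$, so Cauchy–Schwarz completes the proof. ∎
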